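\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\St}{St}\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SO}{SO}\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\cond}{cond}
\title{Sharp Limits of Almost-Global Coordinates\\ for Matrix-Manifold Optimization}
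\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
An almost-global chart identifies a matrix manifold, up to a null set, with
$\R^d$. Algorithms that work in the usual charts restart when they approach
the omitted set. We show that no better chart, and no fixed atlas of
polynomial size, removes the cause of these restarts. On rotation groups and
Grassmann manifolds, a random point lies within $O(d^{-1/2})$ of the omitted
set of every chart. We determine, up to constants in the exponent, the largest
volume that a chart can keep at distance $t$ from its omitted set. On $\SO(n)$
it is $\exp(-\Theta((nt)^{3/2}))$, for $t$ between $1/n$ and a small constant.
It follows that every chart worsens the worst-case condition number by a
factor of order at least $\sqrt d$ at a typical minimizer. An atlas with a
fixed small margin needs $\exp(\Theta(n^{3/2}))$ charts on $\SO(n)$ and
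$\exp(\Theta(n\sqrt p))$ charts on $\Gr(p,n)$, $p\le n/2$. On the Stiefel
manifold $\St(n,p)$ the best possible mean distance to the omitted set has
order $(n-p)/n$, and the Cayley chart attains it.
\end{abstract}

\section{Introduction}
This paper concerns coordinate methods for the problem
\begin{equation}\label{eq:P}
 \min_{x\in\M}f(x),\tag{P}
\end{equation}
in which $f$ is smooth and $\M$ is a rotation group, a Grassmann manifold, or
a Stiefel manifold of dimension $d$. Procrustes alignment, subspace
estimation, and eigenvalue computation all have this form~\cite{AMS,EAS}.

Each of these manifolds has almost-global coordinates: a diffeomorphism
$G:\R^d\to\M\setminus\Sigma$ whose omitted set $\Sigma$ is closed and has
volume zero. Any Euclidean solver can then be applied to $h=f\circ G$. The
familiar charts degenerate near $\Sigma$, however, so practical methods
recenter the chart and discard the curvature information they have collected.
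It is natural to ask whether this is a defect of the particular formulas.
A better chart might keep most of the manifold far from $\Sigma$, or a short
list of charts prepared in advance might serve most problems. We determine
how much can be gained in this way.

\subsection{Literature Review}
Tian, Hu, Yao, and Li~\cite{THYL} run BFGS in almost-global coordinates and
report about half the solve time of two Riemannian baselines. They bound the
Jacobian condition numbers of Cayley and graph charts in terms of the
coordinate radius, and use these bounds to motivate a restart rule. Their
paper is our starting point. Recentering also underlies dynamic
trivializations~\cite{Lezcano} and the adaptive Cayley method of Kume and
Yamada~\cite{KY}, who call the slowdown near $\Sigma$ the singular-point
issue. Jensen and Zimmermann~\cite{JZ} study the conditioning of several
Stiefel retractions. These analyses treat specified maps.

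The classical obstructions that apply to all charts are topological; see
\cite{Stuelpnagel} for $\SO(3)$. They do not measure distances, and the
Lusternik--Schnirelmann bound on the size of an atlas never exceeds
$d+1$~\cite{CLOT}. Distances to a singular set are central to the
probabilistic theory of condition numbers~\cite{Demmel}, where the singular
set is a given algebraic variety. Here it is chosen by the designer of the
chart and may be very irregular.

Our upper bounds are waist inequalities in the sense of Gromov~\cite{Gromov}.
For projective space they follow from the known inequality for odd maps on
the sphere~\cite[Section 4]{AK}. The device of intersecting a set with random
nontrivial cycles is the Borsuk--Ulam--Crofton method~\cite{AHK}. On $\SO(n)$,
standard tools give two bounds for the volume at distance $t$ from $\Sigma$.
Concentration of measure on the double cover~\cite{GM} gives $Ce^{-cnt^2}$,
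and the spectral gap for odd functions gives $Ce^{-cnt}$. The Cayley chart
has a much smaller tail, at most $e^{-cn^2t^2}$. The optimal exponent turns
out to be none of these.

The closest precedent for our construction is the ``spherical cube'' on the
flat torus, due to Kindler, O'Donnell, Rao, and Wigderson~\cite{KORW} and
recast by Alon and Klartag~\cite{AlonKlartag}. It uses random translates of a
level set of a Dirichlet eigenfunction to make the area of $\Sigma$ small.
We use that idea together with padding, as in random metric
partitions~\cite{LeeNaor}. We know of no earlier determination of the optimal
tail on $\SO(n)$ or on Grassmann manifolds of growing rank.

\subsection{Contribution}
We call $\dist(x,\Sigma)$ the \emph{margin} of the chart at $x$. There are
three groups of results.
\begin{itemize}
\item On $\SO(n)$ and $\Gr(p,n)$ we find the optimal tail of the margin over
all charts (Theorem~\ref{thm:main}). Its exponent is
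\[
 (t\sqrt d)^{3/2}+n\sqrt p\,t^2,
\]
where $p\le n/2$ for $\Gr(p,n)$ and $p=n$ for $\SO(n)$. The main new tool is
an uncertainty inequality: a function that lives far from $\Sigma$ must have
large Dirichlet energy (Proposition~\ref{prop:uncertainty}). We construct
charts with domain $\R^d$ that attain the exponent.
\item On $\St(n,p)$, $p<n$, the optimal mean margin has order $(n-p)/n$, and
the Cayley chart is optimal up to a constant (Theorem~\ref{thm:stiefel}).
Thus one chart can have a mean margin bounded away from zero exactly when
$p/n$ stays away from one.
\item On $\SO(n)$ and $\Gr(p,n)$ we deduce lower bounds for the conditioning
of every pullback formulation, and we find the exponential order of the
smallest atlas with a given margin (Section~\ref{sec:opt}). By contrast, one
recentering joins any two points with constant margin and constant
conditioning.
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the
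margin theorems, Section~\ref{sec:opt} applies them to coordinate methods, and
Section~\ref{sec:conc} concludes. Random-matrix computations are collected in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
The letters $c,C$ denote positive absolute constants that may change from line
to line. We write $|\cdot|$ for Euclidean and Riemannian norms,
$\norm\cdot_F$ and $\norm\cdot_2$ for the Frobenius and spectral norms, and
$\mu$ for the invariant probability measure on $\M$. Throughout, $n\ge3$.

The metrics are those of~\cite{THYL}. The group $\SO(n)$ has the Frobenius
metric. The Grassmann manifold $\Gr(p,n)$ of $p$-planes in $\R^n$ has the
Frobenius metric on $T_V\M=\operatorname{Hom}(V,V^\perp)$, and we assume
$p\le n/2$ without loss of generality. The Stiefel manifold has the normal
metric $|\Delta|^2=2\norm\Delta_F^2-\norm{X^\top\Delta}_F^2$ at $X$.
To treat the first two families together, put
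\[
 q=n-p\ \text{ for }\Gr(p,n),\qquad (p,q)=(n,n-1)\ \text{ for }\SO(n).
\]
In both cases $d\le pq\le2d$ and $n/2\le q\le n$.

\subsection{Charts and margins}
\begin{definition}
An open set $U\subset\M$ is \emph{inessential} if the inclusion $U\to\M$ is
homotopic to a constant. Its \emph{margin} is $u_U(x)=\dist(x,\M\setminus U)$.
A \emph{chart} is a $C^2$ diffeomorphism $G$ from an open set
$\Omega\subset\R^d$ with contractible components onto an open subset of $\M$.
We write $u_G=u_{G(\Omega)}$. The chart is \emph{almost-global} if
$\mu(G(\Omega))=1$.
\end{definition}
The condition on $\Omega$ covers convex domains and in particular
$\Omega=\R^d$, the case in which the pullback problem is unconstrained.
The image of a chart is inessential. So is any open set on which a continuous
map $\R^N\to\M$ has a continuous right inverse. Our upper bounds therefore
also apply to branches of redundant parametrizations, with any number $N$ of
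parameters.

We use two properties of the margin. It is $1$-Lipschitz, and it vanishes
somewhere on the image of every map into $\M$ that is not homotopic to a
constant.

As in~\cite{THYL}, $J_y$ is the matrix of $dG_y$ in an orthonormal tangent
frame, and $\kappa_2(J_y)$ is its condition number.

\subsection{The standard coordinates}\label{ssec:standard}
For $A\in\Skew(p)$ and $B\in\R^{(n-p)\times p}$, the Cayley chart of
$\St(n,p)$ is~\cite{KY,THYL}
\begin{equation}\label{eq:cayley}
 G_0(A,B)=\begin{bmatrix}2M^{-1}-I\\2BM^{-1}\end{bmatrix},
 \qquad M=I+A+B^\top B.
\end{equation}
Its center is $X_0=[I;0]$, and it omits $\{X:\det(I+X_0^\top X)=0\}$. For
$p=n$ it is the chart $G_0(Y)=2(I+Y)^{-1}-I$ of $\SO(n)$. On $\Gr(p,n)$, let
$G_0(B)$ be the column span of $[I;B]$. We call these maps, and their
translates $gG_0$ with $g\in\SO(n)$, the \emph{standard charts}.

Let $\M$ be $\SO(n)$ or $\Gr(p,n)$, and let $x_0=G_0(0)$. For $\Gr(p,n)$, let
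$\vartheta(x)$ list the $m=p$ principal angles between $x$ and $x_0$. For
$\SO(n)$, let it list the halves of the $m=\lfloor n/2\rfloor$ rotation angles
of $x$. Thus $\vartheta(x)$ belongs to
\[
 \mathcal C=\{\vartheta\in\R^m:\pi/2\ge\vartheta_1\ge\dots\ge\vartheta_m\ge0\}.
\]
We recall some standard facts~\cite{EAS,Helgason}. The set $\mathcal C$ is the
orbit space of $\Gr(p,n)$ under $\mathrm O(p)\times\mathrm O(q)$. With
distances multiplied by $\sqrt8$, it is the orbit space of $\SO(n)$ under
conjugation by $\mathrm O(n)$. In particular, $\vartheta$ is $1$-Lipschitz.
The image of $G_0$ is $\{\vartheta_1<\pi/2\}$. This is the complement of the
cut locus of $x_0$, and $\vartheta$ grows linearly along minimizing geodesics
from $x_0$. The nonzero singular values of the coordinate matrix $Y$ or $B$
are among the numbers $\tan\vartheta_j$, and its spectral norm is
$\tan\vartheta_1$. The differentials computed in~\cite[Appendix A]{THYL} give
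\begin{equation}\label{eq:kappa}
 \sigma_{\min}(J_y)\ge\cos^2\vartheta_1,\qquad
 \kappa_2(J_y)\le\sec^2\vartheta_1 .
\end{equation}

\subsection{Entropy inequalities}
On a probability space, let $\Ent(\phi^2)=\E\phi^2\log\phi^2-\E\phi^2\log\E\phi^2$.
The variational formula for entropy~\cite{Ledoux} gives, for bounded $W$,
\begin{equation}\label{eq:dv}
 \E(W\phi^2)\le\Ent(\phi^2)+(\E\phi^2)\log\E e^W .
\end{equation}
The logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
 \Ent(\phi^2)\le\gamma\,\E|\grad\phi|^2
\end{equation}
holds with $\gamma=2/j$ on the sphere $S^j$, $j\ge1$~\cite{MW}, and with
$\gamma=8/(n-2)$ on $\SO(n)$~\cite[Theorem 5.16]{Meckes}. On a product, the
right-hand sides for the two factors add~\cite{Ledoux}. Finally, if $w$ is
uniform on the unit sphere of $\R^j$, every even moment of $\sqrt j\,w_1$ is
at most the corresponding moment of a standard Gaussian.

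\section{The margin of an arbitrary chart}\label{sec:main}
We first treat $\SO(n)$ and $\Gr(p,n)$, proving an upper bound for all charts
and then constructing charts that attain it. The Stiefel manifold is treated
last. Define
\[
 \Phi(t)=(t\sqrt d)^{3/2}+n\sqrt p\,t^2 .
\]
On $\SO(n)$ this is comparable to $(nt)^{3/2}$ for $t\le1$.

\begin{theorem}[Optimal tail of the margin]\label{thm:main}
There are absolute constants $c,C,t_0>0$ such that the following holds for
$\M=\SO(n)$ and $\M=\Gr(p,n)$.
\begin{enumerate}
\item[(a)] For every inessential open set $U$ and every $t>0$,
\[
 \mu(u_U\ge t)\le Ce^{-c\Phi(t)} .
\]
In particular, $\int u_U\,d\mu\le C/\sqrt d$.
\item[(b)] For every $t\in(0,t_0]$ there are a smooth almost-global chart $G$
with domain $\R^d$ and a compact set $\mathcal A$ such that $u_G\ge t$ on
$\mathcal A$ and
\[
 \mu(\mathcal A)\ge ce^{-C\Phi(t)} .
\]
On the ball of radius $t$ about any point of $\mathcal A$, the map $G^{-1}$ is
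the inverse of a standard chart followed by a Euclidean similarity, and
$\kappa_2(J_y)\le t^{-2}$.
\end{enumerate}
\end{theorem}

\subsection{The upper bound}
The margin must fall to zero along every noncontractible loop. We send a
random loop through a point drawn from a density $\psi^2$. If $\psi$ has small
energy, a later point of the loop carries little information about the
direction of travel. That direction is then nearly orthogonal to the gradient
of the margin, so the margin must have been small from the start. Bounding a
correlation by information in this way is also used in~\cite{RussoZou}.

For orthonormal $a,b\in\R^n$ put $\omega=ba^\top-ab^\top$. We define a space
$\mathcal F$ of frames $z$, each with a base point $x(z)\in\M$, a flow $T_s$ on
$\mathcal F$, and a velocity $\xi(z)\in T_{x(z)}\M$.
\begin{itemize}
\item For $\SO(n)$, let $z=(X,O)\in\SO(n)\times\SO(n)$, and let $a,b$ be the
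first two columns of $O$. Put $x(z)=X$, $T_sz=(e^{2s\omega}X,O)$, and
$\xi(z)=2\omega X$.
\item For $\Gr(p,n)$, let $z=(V,a,b)$ with unit vectors $a\in V$ and
$b\in V^\perp$. Put $x(z)=V$,
$T_sz=(e^{s\omega}V,e^{s\omega}a,e^{s\omega}b)$, and $\xi(z)=ba^\top$.
\end{itemize}
Let $\rho$ be the invariant probability measure on $\mathcal F$, and let
$\rho_x$ be its conditional law given $x(z)=x$. The flow preserves $\rho$. In
the first case this is invariance of Haar measure. In the second it holds
because $T_s$ commutes with the transitive action of $\mathrm O(n)$.

The curve $s\mapsto x(T_sz)$, $0\le s\le\pi$, is a loop with velocity
$\xi(T_sz)$. It is not contractible: in $\SO(n)$ it is a full turn in one
plane, and in $\Gr(p,n)$ it reverses the orientation of $V$.

For a Lipschitz function $\psi$ on $\M$, write
$\mathcal E(\psi)=\int|\grad\psi|^2d\mu$ and $\psi_s(z)=\psi(x(T_sz))$.

\begin{lemma}[Entropy of the direction]\label{lem:entropy}
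For every $s\in\R$,
\[
 \int_\M\Ent_{\rho_x}(\psi_s^2)\,d\mu(x)\le\frac{256}{d}\,\mathcal E(\psi).
\]
\end{lemma}
\begin{proof}
By approximation we may take $\psi$ smooth.

Consider $\SO(n)$ first. Put $g=e^{2s\omega}$ and write
$\grad\psi(gX)=\Xi gX$ with $\Xi$ skew. Replacing $O$ by $e^{\varepsilon Z}O$
conjugates $g$ by $e^{\varepsilon Z}$. The derivative of $\psi_s$ in this
direction is $\langle\Xi-g^\top\Xi g,Z\rangle$. Let $P$ project onto
$\operatorname{span}(a,b)$. Since $g-I=(g-I)P=P(g-I)$,
\[
 |\grad_O\psi_s|=\norm{(g-I)\Xi-\Xi(g-I)}_F\le4\norm{\Xi P}_F .
\]
Under $\rho$, the point $gX$ is uniform and independent of $O$, and
$\E P=2I/n$. Hence $\int|\grad_O\psi_s|^2d\rho\le32\,\mathcal E(\psi)/n$. Now
apply \eqref{eq:lsi} in the variable $O$ and use $n(n-2)\ge d$.

For $\Gr(p,n)$ the fiber is $S^{p-1}\times S^{q-1}$. Write
$T_sz=(V_s,a_s,b_s)$, so that
\[
 V_s=(V\cap a^\perp)\oplus\R a_s,\qquad
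 a_s=a\cos s+b\sin s,\qquad b_s=b\cos s-a\sin s .
\]
Moving $b$ in a direction $e\in V^\perp\cap b^\perp$ moves $V_s$ with velocity
$(\sin s)\,ea_s^\top$. Moving $a$ in a direction $e\in V\cap a^\perp$ moves
$V_s$ with velocity $(\sin s)\,b_se^\top$. With $\Gamma=\grad\psi(V_s)$, it
follows that
\[
 |\grad_b\psi_s|\le|\Gamma a_s|,\qquad |\grad_a\psi_s|\le|\Gamma^\top b_s| .
\]
Since $T_s$ preserves $\rho$, the mean squares of the two right-hand sides are
$\mathcal E(\psi)/p$ and $\mathcal E(\psi)/q$. For $p\ge2$, the constants in
\eqref{eq:lsi} for $b$ and $a$ are at most $4/q$ and $4/p$. This gives the
bound $8\,\mathcal E(\psi)/d$. For $p=1$, the symmetry
$\psi_s(V,-a,-b)=\psi_s(V,a,b)$ lets us fix $a$, and only the term for $b$
occurs.
\end{proof}

\begin{lemma}[A random direction]\label{lem:laplace}
Let $\Gamma\in T_x\M$ with $|\Gamma|\le1$, and put
$W=\frac14|\langle\Gamma,\xi\rangle|$. Under $\rho_x$,
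\[
 \E e^{\lambda W}\le2e^{\lambda^2/(2q)}\quad(\lambda>0),
 \qquad\qquad \E e^{\sqrt{pq/2}\;W}\le3 .
\]
\end{lemma}
\begin{proof}
In both cases $W\le|b^\top\Xi a|$ for a fixed matrix with $\norm\Xi_F\le1$.
The vector $a$ is uniform on the unit sphere of a $p$-dimensional space. Given
$a$, the vector $b$ is uniform on the unit sphere of a $q$-dimensional space.
Gaussian comparison of moments gives
\[
 \E e^{\lambda W}\le2\,\E\exp\bigl(\lambda^2|\Xi a|^2/(2q)\bigr).
\]
The first claim follows from $|\Xi a|\le1$. For the second, write
$|\Xi a|^2=\sum_i\sigma_i^2\langle a,v_i\rangle^2$ with unit vectors $v_i$ and
$\sum_i\sigma_i^2\le1$. Convexity and Gaussian comparison give
$\E e^{p|\Xi a|^2/4}\le\sqrt2$.
\end{proof}

Combining the two lemmas gives the central estimate.

\begin{proposition}[Uncertainty inequality]\label{prop:uncertainty}
Let $u$ be the margin of an inessential open set. Let $\psi$ be Lipschitz with
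$\int\psi^2d\mu=1$, and put $Q=1+\mathcal E(\psi)/d$. Then
\[
 \int u\,\psi^2\,d\mu\le C\min\Bigl\{\frac Q{\sqrt d},\ \sqrt{\frac Qn}\Bigr\}.
\]
\end{proposition}
\begin{proof}
The function $u$ is differentiable almost everywhere, with $|\grad u|\le1$.
Put $W(z)=\frac14|\langle\grad u(x(z)),\xi(z)\rangle|$. For each $s$ the point
$x(T_sz)$ has law $\mu$. By Fubini's theorem, for almost every $z$ the chain
rule applies to $u(x(T_sz))$ at almost every $s$. Since $u$ vanishes somewhere
on the loop,
\[
 u(x(z))\le4\int_0^\pi W(T_sz)\,ds\qquad\text{for almost every }z.
\]
Multiply by $\psi(x(z))^2$, integrate, and use invariance of $\rho$:
\begin{equation}\label{eq:loop}
 \int u\,\psi^2\,d\mu\le4\int_0^\pi\!\!\int W\psi_{-s}^2\,d\rho\,ds .
\end{equation}
Apply \eqref{eq:dv} to $\lambda W$ on each fiber and integrate over $\M$.
Since $\int\psi_{-s}^2d\rho=1$, Lemma~\ref{lem:entropy} gives
\[
 \lambda\int W\psi_{-s}^2\,d\rho
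 \le256\,Q+\sup_x\log\int e^{\lambda W}d\rho_x .
\]
By Lemma~\ref{lem:laplace}, the right-hand side is at most $CQ$ for
$\lambda=\sqrt{pq/2}$ and also for $\lambda=\sqrt{qQ}$. Substituting these two
bounds in \eqref{eq:loop} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that $t\sqrt d$ exceeds a large constant, since otherwise
$\Phi(t)\le C$ and the bound is trivial. Let $\psi$ be Lipschitz, normalized,
and zero on $\{u<t/2\}$. Proposition~\ref{prop:uncertainty} gives
$Q\ge c(t\sqrt d+nt^2)\ge2$, so $\mathcal E(\psi)\ge dQ/2$. By homogeneity,
every Lipschitz $\psi$ that vanishes on $\{u<t/2\}$ satisfies
\[
 \mathcal E(\psi)\ge\lambda\int\psi^2d\mu,\qquad\lambda=c\,d\,(t\sqrt d+nt^2).
\]
We iterate this as in~\cite{GM}. Put $\varepsilon=2/\sqrt\lambda$. For
$r\ge t/2$, take $\psi=\min\{(u-r)_+,\varepsilon\}$. Then
\[
 4\,\mu(u\ge r+\varepsilon)\le\lambda\int\psi^2d\mu\le\mathcal E(\psi)\le\mu(u\ge r).
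\]
Hence $\mu(u\ge t)\le4^{-\lfloor t\sqrt\lambda/4\rfloor}$. Since
$\sqrt{nd}\ge n\sqrt p/2$, we have $t\sqrt\lambda\ge c\Phi(t)$. Integrating the
tail bounds the mean.
\end{proof}

\subsection{Charts that attain the bound}
We find a region of the standard chart that has margin at least $t$ and whose
volume grows slowly under enlargement. We then place many copies at random,
remove the overlaps, and join the remaining pieces in one chart.

Put
\[
 F(\vartheta)=-\sum_j\log\cos\vartheta_j,\qquad
 \chi(x)=e^{-F(\vartheta(x))}=\prod_j\cos\vartheta_j(x),
\]
and let $\nu_\alpha$ be the probability measure proportional to
$\chi^\alpha\mu$. We write $\tan\vartheta$ for the vector $\nabla F(\vartheta)$.
The following estimates are proved in Appendix~\ref{app}.

\begin{lemma}[Tilted measure]\label{lem:tilt}
There are absolute constants $K\ge4$ and $t_0\in(0,1/6]$ with the following
property. If $0<t\le t_0$ and $\alpha\ge K(1+t\sqrt d+nt^2)$ is an even
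integer, then
\[
 \int|\tan\vartheta|^2\,d\nu_\alpha=\frac d{\alpha-1},\qquad
 \nu_\alpha(\vartheta_1\le\pi/2-6t)\ge\frac34 .
\]
\end{lemma}

\begin{lemma}[A slowly growing region]\label{lem:region}
For $0<t\le t_0$ there is a $1$-Lipschitz function $\delta\ge0$ on $\M$ such
that $\vartheta_1\le\pi/2-6t+\delta$, the set $\{\delta<2t\}$ is diffeomorphic
to $\R^d$, and
\[
 \mu(\delta=0)\ge ce^{-C\Phi(t)}\,\mu(\delta<3t).
\]
\end{lemma}
\begin{proof}
Take the smallest $\alpha$ allowed in Lemma~\ref{lem:tilt}, and set
\[
 L=2\sqrt{d/(\alpha-1)},\qquad\eta=3t(2L+6t).
\]
Then
\begin{equation}\label{eq:cost}
 \alpha\eta\le C\bigl(t\sqrt{d\alpha}+\alpha t^2\bigr)\le C(1+\Phi(t)).
\end{equation}
For $\ell>0$ define
\[
 D_\ell=\{\vartheta\in\mathcal C:\ \vartheta_1\le\pi/2-6t,\ |\tan\vartheta|\le L,\
 F(\vartheta)\le\ell\},\qquad\delta_\ell(x)=\dist(\vartheta(x),D_\ell).
\]
The function $\delta_\ell$ is $1$-Lipschitz and satisfies the stated bound on
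$\vartheta_1$. The set $D_\ell$ is star-shaped about $0$, and so are its
neighborhoods in $\mathcal C$. In normal coordinates at $x_0$, the set
$\{\delta_\ell<2t\}$ is therefore open and star-shaped, hence diffeomorphic to
$\R^d$.

Let $\vartheta\in D_\ell$ and $\vartheta'\in\mathcal C$ with
$|\vartheta'-\vartheta|<3t$. Then $\pi/2-\vartheta_j'\ge(\pi/2-\vartheta_j)/2$.
Concavity of the sine gives
\[
 \cos\vartheta_j'\ge\tfrac12\cos\vartheta_j,\qquad
 \sin\vartheta_j'\le\sin\vartheta_j+|\vartheta_j'-\vartheta_j|\cos\vartheta_j .
\]
Thus $|\tan\vartheta'|\le2L+6t$. Integrating $\nabla F$ along the segment from
$\vartheta$ to $\vartheta'$ shows that $F\le\ell+\eta$ on $\{\delta_\ell<3t\}$.

Let $Z=\int\chi^\alpha d\mu$. By Lemma~\ref{lem:tilt} and Markov's inequality,
the first two conditions in $D_\ell$ hold together with
$\nu_\alpha$-probability at least $1/2$. Fubini's theorem gives
\[
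 \int_0^\infty\mu(\delta_\ell=0)\,\alpha e^{-\alpha\ell}d\ell\ge\frac Z2,
 \qquad
 \int_0^\infty\mu(\delta_\ell<3t)\,\alpha e^{-\alpha\ell}d\ell\le e^{\alpha\eta}Z .
\]
So some $\ell$ has $\mu(\delta_\ell=0)\ge\frac12e^{-\alpha\eta}\mu(\delta_\ell<3t)$.
Take $\delta=\delta_\ell$ and use \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $w=\mu(\delta<3t)>0$ and $N=\lceil1/(2w)\rceil$. Choose independent Haar
elements $g_1,\dots,g_N\in\SO(n)$, and put $\delta_i(x)=\delta(g_i^{-1}x)$.
Define disjoint compact sets
\[
 \mathcal A_i=\{\delta_i=0\}\cap\bigcap_{j\ne i}\{\delta_j\ge3t\},
 \qquad\mathcal A=\bigcup_i\mathcal A_i .
\]
Since $(1-w)^{N-1}\ge1-(N-1)w\ge1/2$,
\[
 \E\,\mu(\mathcal A)=N\mu(\delta=0)(1-w)^{N-1}
 \ge\frac{\mu(\delta=0)}{4w}\ge ce^{-C\Phi(t)} .
\]
Fix translates for which $\mu(\mathcal A)$ is at least this large. Let
$\mathcal K_i$ be the closed $t$-neighborhood of $\mathcal A_i$, and let
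$\mathcal N_i=\{\delta_i<2t\}$. The Lipschitz property gives
\begin{equation}\label{eq:separate}
 \mathcal K_i\subset\mathcal N_i,\qquad
 \mathcal K_j\cap\mathcal N_i=\varnothing\quad(j\ne i).
\end{equation}
The set $\mathcal N_i$ lies in the image of the standard chart $g_iG_0$.

We construct smooth almost-global charts $G^{(i)}$ on $\R^d$ with the
following property: for $j\le i$, the image contains $\mathcal K_j$, and there
the inverse equals $S_j\circ(g_jG_0)^{-1}$ for a similarity $S_j$. Start with
$G^{(0)}=G_0$, and suppose that $G^{(i-1)}$ is given.

Since $\mathcal N_i\cong\R^d$, there is a smooth closed disc
$\mathcal D\subset\mathcal N_i$ that contains $\mathcal K_i$ in its interior.
The image of $G^{(i-1)}$ is dense, so $(G^{(i-1)})^{-1}(\mathcal N_i)$ contains
a ball. Choose a similarity $S_i$ that maps $(g_iG_0)^{-1}(\mathcal D)$ into
this ball. Composing with a reflection of the ball if necessary, we may assume
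that the embedding
\[
 G^{(i-1)}\circ S_i\circ(g_iG_0)^{-1}:\mathcal D\to\mathcal N_i
\]
preserves orientation. By the disc theorem~\cite[Chapter 8, Theorem 3.1]{Hirsch},
two equally oriented embeddings of a closed $d$-disc in a connected
$d$-manifold differ by a compactly supported diffeomorphism. Our embedding
therefore extends to a diffeomorphism $\varphi$ of $\M$ with compact support
in $\mathcal N_i$.

Set $G^{(i)}=\varphi^{-1}\circ G^{(i-1)}$. Its omitted set is a diffeomorphic
image of a null set, so it is almost-global. It has the required form on
$\mathcal K_i$. By \eqref{eq:separate}, nothing changes on $\mathcal K_j$ for
$j<i$. This completes the induction.

The image of $G=G^{(N)}$ contains every $\mathcal K_i$, so $u_G\ge t$ on
$\mathcal A$. On $\mathcal K_i$ we have $\vartheta_1(g_i^{-1}x)\le\pi/2-5t$.
Similarities preserve condition numbers, so \eqref{eq:kappa} gives
$\kappa_2(J_y)\le(\sin5t)^{-2}\le t^{-2}$ there.
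\end{proof}

\begin{remark}[The standard charts are not extremal]\label{rem:standard}
Under $\mu$, the variables $s_j=\sin^2\vartheta_j$ form a Jacobi ensemble.
Their law is $\prod_j(1-s_j)^{-1/2}$ times a measure that is homogeneous of
degree $d/2$, restricted to $[0,1]^m$. The substitution
$s_j\mapsto s_j\cos^2r$ gives $\mu(\vartheta_1\le\pi/2-r)\le(\cos r)^d$. Hence
\[
 \mu(u_{G_0}\ge t)\le e^{-dt^2/16}.
\]
For fixed small $t$, the Cayley chart of $\SO(n)$ thus keeps a volume of at
most $e^{-c_tn^2}$ at distance $t$ from its omitted set. The optimum is
$\exp(-\Theta(n^{3/2}))$.
\end{remark}

\subsection{Stiefel manifolds}
For $p\le n-2$ the Stiefel manifold is simply connected. We replace loops by
cycles of dimension $n-p$.

\begin{theorem}[Optimal mean margin]\label{thm:stiefel}
Let $1\le p<n$ and $k=n-p$. Every inessential open set $U\subset\St(n,p)$
satisfies $\int u_U\,d\mu\le Ck/n$. The Cayley chart \eqref{eq:cayley}
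satisfies $\int u_{G_0}\,d\mu\ge ck/n$.
\end{theorem}
\begin{proof}
Write $u=u_U$ and $H_w=I-2ww^\top$. Let $X\in\St(n,p)$, and let
$E\subset\R^n$ be a subspace of dimension $k+1$. The map $[w]\mapsto H_wX$
from the projective space of $E$ to $\St(n,p)$ is not homotopic to a constant.
To see this, use connectedness to reduce to $X=X_0$ and
$E=\operatorname{span}(e_p,\dots,e_n)$. Only the last column then moves. The
map $[w]\mapsto H_we_p$ from $\R\mathrm P^k$ to $S^k$ has degree one modulo
two, and this sphere represents the nonzero class of
$H_k(\St(n,p);\mathbb Z_2)$~\cite[Section 3.D]{Hatcher}. Consequently
$\phi(w)=u(H_wX)$ vanishes at some point $w_0$ of the unit sphere of $E$.

We next use Morrey's argument on this sphere. Let $c_s$, $0<s\le1$, contract
it toward $w_0$ along geodesics by the factor $s$. At distance $r$ from $w_0$
the Jacobian of $c_s$ is $s(\sin sr/\sin r)^{k-1}\ge s^k$. With averages taken
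over the sphere, H\"older's inequality gives
\begin{equation}\label{eq:morrey}
 \E_w\phi\le\pi\int_0^1\E_w|\grad\phi(c_s(w))|\,ds
 \le\pi\int_0^1s^{-1/2}ds\,\bigl(\E_w|\grad\phi|^{2k}\bigr)^{1/(2k)} .
\end{equation}

Now choose $X$ and $E$ uniformly and independently. Then $X'=H_wX$ is uniform
and independent of $(E,w)$. Define $\Xi\in\Skew(n)$ by
$\langle\Xi,Z\rangle=du(X')[ZX']$ for $Z\in\Skew(n)$. Since
$|ZX'|\le\norm Z_F$, we have $\norm\Xi_F\le1$. Moving $w$ in a direction
$e\in E\cap w^\perp$ moves $X'$ with velocity $2(ew^\top-we^\top)X'$. Thus
\[
 |\grad\phi(w)|=4\,|P\,\Xi w|,
\]
where $P$ projects onto $E\cap w^\perp$. By convexity,
$\E|\Xi w|^{2k}\le\E w_1^{2k}\le(2k/n)^k$. Given $w$ and $X'$, the range of $P$
is a uniform $k$-plane in $w^\perp$, and $\Xi w\in w^\perp$. For a unit vector
$v\in w^\perp$,
\[
 \E|Pv|^{2k}=\prod_{j=0}^{k-1}\frac{k+2j}{n-1+2j}\le\Bigl(\frac{3k}{n-1}\Bigr)^k .
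\]
Averaging \eqref{eq:morrey} and using Jensen's inequality yields
\[
 \int u\,d\mu\le8\pi\sqrt{\frac{2k}n\cdot\frac{3k}{n-1}}\le\frac{Ck}n .
\]

For the Cayley chart, every omitted point $X'$ has a unit vector $v$ with
$X'v=-X_0v$. Hence $\sigma_{\min}(X+X_0)\le\norm{X-X'}_F\le\dist(X,X')$, and
so $u_{G_0}(X)\ge\sigma_{\min}(X+X_0)$. By Lemma~\ref{lem:smallball}, the
right-hand side exceeds $ck/n$ with probability at least $1/2$.
\end{proof}

\section{Consequences for coordinate methods}\label{sec:opt}
In this section $\M$ is $\SO(n)$ or $\Gr(p,n)$. We regard the minimizer of
\eqref{eq:P} as uniformly distributed. This is the case for Procrustes and
dominant-subspace problems with Gaussian data. It is also equivalent to fixing
the objective and translating the chart at random.

\subsection{Conditioning in a fixed chart}
Let $G$ be a chart with domain $\R^d$. The chain rule gives
\begin{equation}\label{eq:chain}
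 D^2h(y)[v,v']=\Hess f[dG_yv,dG_yv']+\langle\grad f,(\nabla dG)_y[v,v']\rangle .
\end{equation}
Call $f\in C^2(\M)$ \emph{normalized} if $|\grad f|\le1$ and
$\norm{\Hess f}_2\le1$ everywhere. Let $\Lambda_G\in(0,\infty]$ be the least
Lipschitz constant of $\nabla(f\circ G)$ that is valid for all normalized $f$.
Define
\[
 \cond_G(x)=\Lambda_G/\sigma_{\min}(J_y)^2\quad\text{for }x=G(y),
\]
and set $\cond_G=\infty$ on the omitted set. If $f$ has a minimizer at $x$ with
identity Hessian, then $\sigma_{\min}(J_y)^2$ is the least eigenvalue of
$\nabla^2h(y)$. So $\cond_G(x)$ is the usual ratio of smoothness to curvature,
with smoothness taken over the normalized class.

\begin{proposition}[Margin controls conditioning]\label{prop:cond}
For every $x\in\M$, $\cond_G(x)\ge1/(4u_G(x))$.
\end{proposition}
\begin{proof}
We may assume that $\Lambda_G<\infty$ and $u=u_G(x)>0$. Let $\beta$ be the
supremum over $y$ of the bilinear norm of $(\nabla dG)_y$. Embed $\SO(n)$ in
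$\R^{n\times n}$, and embed $\Gr(p,n)$ by its orthogonal projectors divided by
$\sqrt2$. Both embeddings are isometric, with second fundamental form of norm
at most $2$. For a unit tangent vector $\xi$ at $G(y)$, the linear function
$f=\frac12\langle\xi,\cdot\rangle$ is therefore normalized. At $G(y)$ it has
gradient $\xi/2$ and Hessian zero. By \eqref{eq:chain}, $\beta\le2\Lambda_G$.

Let $\gamma:[0,u]\to\M$ be a unit-speed minimizing geodesic from $x$ to the
omitted set. For $s<u$ put $y(s)=G^{-1}(\gamma(s))$ and
$\sigma(s)=\sigma_{\min}(J_{y(s)})$. Then $|y'|\le1/\sigma$. In a parallel
frame along $\gamma$ we have $\norm{J'}_2\le\beta|y'|$. Hence
$|(\sigma^2)'|\le2\beta$ almost everywhere.

Suppose that $\sigma(0)^2>2\beta u$. Then $\sigma$ is bounded away from zero,
so $y(s)$ has a limit in $\R^d$ as $s\to u$. This places $\gamma(u)$ in the
image of $G$, a contradiction. Thus $\sigma(0)^2\le2\beta u\le4\Lambda_Gu$.
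\end{proof}

Theorem~\ref{thm:main}(a) and a union bound now give the following.

\begin{corollary}[Conditioning of a fixed atlas]\label{cor:cond}
For any charts $G_1,\dots,G_N$ with domain $\R^d$ and any $\kappa>0$,
\[
 \mu\Bigl(\min_i\cond_{G_i}\le\kappa\Bigr)\le CN\,e^{-c\Phi(1/\kappa)} .
\]
In particular, with probability at least $0.99$ all $N$ charts satisfy
$\cond_{G_i}(x)\ge c\sqrt d/(\log2N)^{2/3}$.
\end{corollary}

For example, consider gradient descent on a normalized objective in one chart,
with a step length at most $2/\Lambda_G$. At a minimizer $x^\star$, the
linearized iteration has an eigenvalue at least $1-8u_G(x^\star)$. With
probability $0.99$ this is at least $1-C/\sqrt d$, however well conditioned the
Riemannian Hessian is.

\subsection{Sublevel sets}
The margin does not change under an affine change of coordinates, so it also
limits methods that learn a linear preconditioner. The global theory of BFGS,
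from Powell~\cite{Powell} to explicit rates~\cite{JJM}, works with convex
functions that have a bounded initial sublevel set.

\begin{proposition}[Loss of boundedness and convexity]\label{prop:level}
Let $G$ be a chart with domain $\R^d$, let $\Hess f\preceq I$ on $\M$, and let
$x^\star=G(y^\star)$ be a strict local minimizer. Suppose that
$\ell\ge f(x^\star)+u_G(x^\star)^2/2$. Then the component $\mathcal S$ of
$\{h\le\ell\}$ that contains $y^\star$ is unbounded. Moreover, if $\mathcal S$
is convex, then $h$ is not convex on $\mathcal S$.
\end{proposition}
\begin{proof}
Along a unit-speed minimizing geodesic from $x^\star$ to the omitted set, we
have $f\le f(x^\star)+s^2/2\le\ell$. The lift of this geodesic stays in
$\mathcal S$ and leaves every compact set. If the closed unbounded set
$\mathcal S$ is convex, it contains a ray from $y^\star$. A convex function
that is bounded above on a ray is nonincreasing along it, which contradicts
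strict minimality.
\end{proof}

In every chart, therefore, both hypotheses fail for $99$ percent of minimizer
locations once the initial objective gap exceeds $C/d$.

\subsection{Fixed atlases and restarts}
Let $N(t)$ be the least number of charts such that every open ball of radius
$t$ in $\M$ lies in the image of one of them.

\begin{corollary}[Size of an atlas]\label{cor:atlas}
For $0<t\le t_0/2$,
\[
 ce^{c\Phi(t)}\le N(t)\le Cn^2\log(n/t)\,e^{C\Phi(t)} .
\]
The upper bound is attained by almost-global charts on $\R^d$ with
$\kappa_2(J_y)\le t^{-2}$ on the balls assigned to them. For fixed $t$ and large
$n$, $\log N(t)$ has order $n^{3/2}$ on $\SO(n)$ and order $n\sqrt p$ on
$\Gr(p,n)$.
\end{corollary}
\begin{proof}
The sets $\{u_{G_i}\ge t\}$ cover $\M$, so Theorem~\ref{thm:main}(a) gives the
lower bound. For the upper bound, note that $\M$ is a $1$-Lipschitz image of
the ball of radius $\pi\sqrt n$ in $\Skew(n)$. It therefore has a $t$-net with
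at most $(Cn/t)^{n^2}$ points. Take $G$ and $\mathcal A$ from
Theorem~\ref{thm:main}(b) with $2t$ in place of $t$. The probability that $N$
random translates of $\mathcal A$ miss some point of the net is at most
$(Cn/t)^{n^2}e^{-N\mu(\mathcal A)}$. This is less than one for the stated $N$.
The corresponding translates of $G$ form the required atlas.
\end{proof}

\begin{remark}[One recentering]
Choosing centers during the computation avoids this cost. Join any two points
by a minimizing geodesic. Its first half lies in the region
$\vartheta_1\le\pi/4$ of a standard chart centered at the starting point. Its
second half lies in the same region of a standard chart centered at the
midpoint. In these regions the margin is at least $\pi/4$, and
\eqref{eq:kappa} gives $\kappa_2(J_y)\le2$ and $\cond_G\le4\Lambda_{G_0}$.
Finally $\Lambda_{G_0}\le C$. For the Cayley map this follows from
$\norm{(I+Y)^{-1}}_2\le1$. For the graph chart it follows because the
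reflection in $G_0(B)$ is a Cayley transform times a fixed reflection.
\end{remark}

\section{Conclusion}\label{sec:conc}
The omitted set of an almost-global chart has volume zero, but on large
rotation groups and Grassmann manifolds it passes close to almost every point.
We determined the best possible distribution of that distance, up to constants
in the exponent. Avoiding the resulting loss of conditioning requires either
exponentially many charts or charts chosen during the computation. On Stiefel
manifolds the mean margin is governed by $1-p/n$, and no chart improves its
order over the Cayley chart.

The margin and atlas bounds are sharp in the senses stated. We do not claim
that the factor $\sqrt d$ in Corollary~\ref{cor:cond} is sharp, since our
construction does not control $\Lambda_G$. We also do not prove a lower bound
on the number of BFGS iterations. These questions remain open, as does the
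full tail of the margin on Stiefel manifolds.

\appendix
\section{Proofs and coordinate details for the random-matrix estimates}\label{app}

\begin{lemma}[Small-ball estimate]\label{lem:smallball}
Let $X$ be uniform on $\St(n,p)$ with $k=n-p\ge1$. For every $r>0$,
\[
 \Prob\bigl(\sigma_{\min}(X+X_0)\le r\bigr)\le C\sqrt{nr/k}.
\]
\end{lemma}
\begin{proof}
Write $X=QX_0$ with $Q$ Haar distributed in $\SO(n)$. Then
$\sigma_{\min}(X+X_0)$ is the minimum of $|(I+Q)v|$ over unit vectors $v$ in the
span of $X_0$. The law of $Q$ is invariant under conjugation. We may therefore
replace this span by a uniform subspace $E$ of codimension $k$, independent of
$Q$. Consider the ellipsoid
\[
 \mathcal B=\{v:|v|^2+|(I+Q)v|^2/r^2\le2\}.
\]
Its Gaussian width satisfies
$w(\mathcal B)^2\le\sum_j2r^2/(r^2+|1+\lambda_j|^2)$, where $\lambda_j$ are the
eigenvalues of $Q$. Apart from the eigenvalue $1$ for odd $n$, their mean
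counting measure has density at most $Cn$ on the unit
circle~\cite[Chapter 3]{Meckes}. Hence $\E w(\mathcal B)^2\le Cnr$.

The $M^*$ bound~\cite[Theorem 9.4.2]{Vershynin} states that
$\E_E\operatorname{diam}(\mathcal B\cap E)\le Cw(\mathcal B)/\sqrt k$. On the
event in question this diameter is at least $2$. Markov's inequality finishes
the proof.
\end{proof}

Haar measure in Cayley coordinates is studied in~\cite{JHD}. We derive the
closed form that we need.

\begin{lemma}[Haar density]\label{lem:density}
In the coordinates \eqref{eq:cayley}, with $p\le n$, the invariant measure has
density proportional to $(\det M)^{-(n-1)}$.
\end{lemma}
\begin{proof}
Put
\[
 Z=\begin{bmatrix}A&B^\top\\-B&0\end{bmatrix},\qquad
 R=(I+Z)^{-1}=\begin{bmatrix}M^{-1}&-M^{-1}B^\top\\BM^{-1}&I-BM^{-1}B^\top\end{bmatrix}.
\]
The orthogonal matrix $Q=2R-I$ has $G_0$ as its first $p$ columns, and
$Q^\top dQ=-2R^\top(dZ)R$. With the skew matrix
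$\Theta=dA+dB^\top B-B^\top dB$, this gives
\[
 Q^\top dG_0=2\begin{bmatrix}-M^{-\top}\Theta M^{-1}\\
 (dB+BM^{-\top}\Theta)M^{-1}\end{bmatrix}.
\]
The substitutions $(dA,dB)\mapsto(\Theta,dB)\mapsto(\Theta,dB+BM^{-\top}\Theta)$
have determinant one. Congruence by $M^{-1}$ on $\Skew(p)$ contributes
$(\det M)^{-(p-1)}$. Right multiplication of the lower block by $M^{-1}$
contributes $(\det M)^{-(n-p)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
\emph{The second moment.} On the double cover of $\M$, the function $\chi$ is
the absolute value of a smooth odd function $\widetilde\chi$. For $\SO(n)$ this
is the normalized spin character. For $\Gr(p,n)$ it is the Pl\"ucker
coordinate $\det(X_0^\top X)$ of an oriented orthonormal basis $X$. Put
$\gamma=1/8$ in the first case and $\gamma=1$ in the second.

Each tangent space has an orthonormal basis of directions that generate
rotations in a single plane. Along each such geodesic,
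$\widetilde\chi''=-\gamma\widetilde\chi$. Hence
$\Delta\widetilde\chi=-\gamma d\,\widetilde\chi$. The description of the orbit
space in Section~\ref{ssec:standard} gives
$|\grad\chi|^2=\gamma\chi^2|\tan\vartheta|^2$ where $\chi>0$. Multiply the
eigenvalue equation by $\widetilde\chi_+^{\,\alpha-1}$ and integrate by parts.
The result is
\[
 (\alpha-1)\int|\tan\vartheta|^2\chi^\alpha\,d\mu=d\int\chi^\alpha\,d\mu .
\]

\emph{The largest angle.} Since $\tan6t\le12t$ for $t\le1/6$, it suffices to
show that $\tan\vartheta_1\le1/(12t)$ with $\nu_\alpha$-probability at least
$3/4$.

For $\Gr(p,n)$, the differential of the graph chart in orthonormal frames is
$\dot B\mapsto(I+BB^\top)^{-1/2}\dot B(I+B^\top B)^{-1/2}$. So $\mu$ has
density proportional to $\det(I+B^\top B)^{-n/2}$, and $\nu_\alpha$ has density
proportional to $\det(I+B^\top B)^{-(n+\alpha)/2}$. By the Wishart integral,
this is the law of
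\[
 B=Z_2(Z_1^\top Z_1)^{-1/2},
\]
where $Z_1\in\R^{(p+\alpha)\times p}$ and $Z_2\in\R^{q\times p}$ are independent
standard Gaussian matrices. We have $\E\norm{Z_2}_2\le2\sqrt q$ and
$\E\,\sigma_{\min}(Z_1)^{-1}\le e\sqrt{p+\alpha}/\alpha$
\cite[Propositions 10.1 and 10.2]{HMT}. For $p=1$ the second bound follows from
$\E|Z_1|^{-2}=1/(\alpha-1)$. Therefore
\[
 \E\tan\vartheta_1=\E\norm B_2
 \le6\Bigl(\frac{\sqrt d}\alpha+\sqrt{\frac q\alpha}\Bigr)\le\frac{12}{t\sqrt K}.
\]
Markov's inequality proves the claim for large $K$.

For $\SO(n)$, put $k=\alpha/2$. Since $\chi^{-2}=\det(I+Y)$,
Lemma~\ref{lem:density} shows that $\nu_\alpha$ has density proportional to
$\det(I+Y)^{-(n+k-1)}$. Let $X$ be uniform on $\St(n+k,n)$, with Cayley
coordinates $(A,B)$, and put $S=I+B^\top B$, so that $M=S+A$. Apply
Lemma~\ref{lem:density} to this Stiefel manifold and condition on $B$. It shows
that $Y=S^{-1/2}AS^{-1/2}$ has exactly the required density.

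For this matrix,
\[
 \norm Y_2=\max_{w\in\mathbb C^n\setminus\{0\}}
 \frac{|\operatorname{Im}w^*Mw|}{\operatorname{Re}w^*Mw}.
\]
Scale $w$ so that $v=Mw$ is a unit vector, and put $\zeta=v^*X_0^\top Xv$.
Since $2M^{-1}=I+X_0^\top X$, we have $w^*Mw=(1+\bar\zeta)/2$. Also
$|\zeta|\le1$ and $2(1+\operatorname{Re}\zeta)=|(X+X_0)v|^2$. Thus
\[
 \frac{|\operatorname{Im}\zeta|}{1+\operatorname{Re}\zeta}
 \le\sqrt{\frac2{1+\operatorname{Re}\zeta}}\le\frac2{\sigma_{\min}(X+X_0)} .
\]
Lemma~\ref{lem:smallball} and $k\ge Knt/4$ now give
\[
 \Prob\Bigl(\norm Y_2>\frac1{12t}\Bigr)\le C\sqrt{\frac{(n+k)t}k}
 \le C\sqrt{\frac4K+t_0}.
\]
This is at most $1/4$ when $K$ is large and $t_0$ is small.
\end{proof}

\end{document}
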